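# Truthful Demand Response with Aggregators: A Square-Root Law in the Public Price Range under Randomized SETH

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a demand response auction, a power grid buys enough load reduction to meet a target at nearly minimum social cost. The randomized auction of Zhou, Li, Wu and Chen reaches ratio $1+\epsilon$ in expected time proportional to $\gamma/\epsilon$, where $\gamma$ bounds the ratio of the highest bid to the lowest. We determine how far this dependence can be improved when bids lie in a public range $[1,\gamma]$, agents may hold many bids with additive costs, and no agent is indispensable. All time bounds here omit factors polynomial in the input length. Under the randomized Strong Exponential Time Hypothesis (SETH), no truthful-in-expectation auction with ratio $1+\epsilon$ runs in expected time $(\sqrt\gamma/\epsilon)^{1-\delta}$ for a constant $\delta>0$. For $\epsilon\le1$, we construct one that runs in expected time $\sqrt\gamma/\epsilon$. Under the same hypothesis, maximal-in-distributional-range auctions, including that of Zhou *et al.*, cannot reach $(\gamma/\epsilon)^{1-\delta}$. Neither can any truthful auction if one agent may own all bids.**

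## I. Introduction

A grid facing a shortage can pay its customers to curtail load, start local generators, or discharge batteries. Selecting the cheapest offers that cover the shortage is a minimum knapsack problem with private costs. Zhou, Li, Wu and Chen [1] perturb the bids, solve the perturbed problem exactly, and realize the perturbation by a lottery. Their auction is truthful in expectation and has additive error $\epsilon\max_m b_m$ on $M$ bids, in expected time $O(M^6/\epsilon)$. If the bids differ by a factor of at most $\gamma$, ratio $1+\epsilon$ therefore costs time $O(M^6\gamma/\epsilon)$.

Approximation schemes that ignore incentives have no factor $\gamma$. Nor is it needed for truthful minimum knapsack when each agent has one bid [2], as in the formal model of [1]. However, the allocation rule of [1] is maximal in distributional range (MIDR). With VCG payments it remains truthful when an *aggregator* submits bids for many devices, each with its own private cost. We ask how much of the factor $\gamma$ is needed to accommodate such agents.

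We assume that bids lie between a public floor and a public cap, normalized to $1$ and $\gamma$. As in [1], the target can be met after any one agent withdraws. Omitting factors polynomial in the input length, we prove three results on auctions with ratio $1+\epsilon$.

◇ *A lower bound for all truthful auctions.* Under randomized SETH, expected time $(\sqrt\gamma/\epsilon)^{1-\delta}$ is impossible for every constant $\delta>0$. One aggregator with $O(\log(\sqrt\gamma/\epsilon))$ bids is enough to cause this.

◇ *A matching auction.* For $\epsilon\le1$, expected time $\sqrt\gamma/\epsilon$ is achievable with any number of aggregators.

◇ *A stronger bound for MIDR auctions.* Under randomized SETH, they cannot run in expected time $(\gamma/\epsilon)^{1-\delta}$, even with one bid per agent. The dependence in [1] is thus optimal within its class.

The square root arises as follows. Exact optimization becomes fast once each bid $b$ carries enough relative noise, and there are two truthful sources of noise. The first is a public offset to the bid. It must be small compared with the price floor, so its relative size is about $\epsilon/b$. The second is a small chance of cancelling the purchase and turning to rivals. Rivals may charge the cap, so that chance can be about $\epsilon b/\gamma$. The larger of the two is at least $\epsilon/\sqrt\gamma$, with equality at $b=\sqrt\gamma$. Our auction combines both sources, and our lower bound shows that no other method does substantially better.

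Sec. II discusses earlier work and Sec. III gives the model. Sec. IV proves the lower bounds. Sec. V develops a smoothed algorithm, which Sec. VI turns into the matching auction. Sec. VII contains extensions, and Sec. VIII concludes.

## II. Related Work

Briest *et al.* [2] give deterministic truthful fully polynomial-time approximation schemes (FPTAS) for knapsack-type auctions with single-minded agents. For selling identical units to multi-parameter agents, Dobzinski and Dughmi [3] give an MIDR FPTAS, and Vöcking [4] uses additive offsets to obtain a universally truthful PTAS. Dughmi and Roughgarden [5] convert any FPTAS for a packing problem into an MIDR FPTAS, and obtain additive guarantees for covering problems. The idea of realizing a perturbation by a lottery, used in [1] and here, is theirs. Minooei and Swamy [6] design multi-parameter covering mechanisms for facility location and vertex cover.

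The closest lower bounds concern VCG-based mechanisms. Nisan and Ronen [7] show that truthful VCG-based mechanisms for cost minimization are either optimal or have unbounded ratio, and [5] gives the MIDR analogue. Both arguments make one solution cheap and everything else expensive, as ours does. We obtain a quantitative bound, for every truthful-in-expectation auction, with the optimal exponent of $\gamma$. Lower bounds against all truthful-in-expectation mechanisms were previously obtained for submodular valuations [8], [9], also by examining one agent's options. We use Rochet's description of truthfulness through cycles and convex potentials [10].

Our algorithm draws on the winner-gap analysis of Beier and Vöcking [11] and Röglin and Teng [12]. The injection in Lemma 4 adapts Ta-Shma's proof of the isolation lemma [13]. The time bound in [1] is derived through a monotonicity property of Pareto sets that fails in general [14], but it is recovered by applying the Pareto estimate of [1] to each prefix of the bids. None of our proofs relies on that analysis.

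| Result | Bids per agent | Auctions | Time for ratio $1+\epsilon$ |
|---|---|---|---|
| [2] (no generator) | one | deterministic | $\mathrm{poly}(1/\epsilon)$ |
| Rule of [1] | any | MIDR | $\gamma/\epsilon$ |
| Theorem 1 | many | all truthful | not $(\sqrt\gamma/\epsilon)^{1-\delta}$ |
| Theorem 2 | one suffices | all MIDR | not $(\gamma/\epsilon)^{1-\delta}$ |
| Theorem 4 ($\epsilon\le1$, public range) | any | truthful | $\sqrt\gamma/\epsilon$ |

TABLE I. Comparison when no agent is indispensable. Factors polynomial in the input length are omitted. The lower bounds assume randomized SETH.

## III. System Model and Preliminaries

There are $M$ bids and $N$ agents. Agent $i$ owns the bids in $A_i$, where $A_1,\dots,A_N$ is a public partition of $[M]=\{1,\dots,M\}$. The owner of bid $m$ is $o(m)$. Bid $m$ has a public positive integer size $e_m$ and a private cost. Costs and reported prices $b_m$ are rationals in the public range $[1,\gamma]$. An agent's cost is additive over its accepted bids. For a vector $u$ and a set $S$, write $u(S)=\sum_{m\in S}u_m$.

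The grid has an integer target $D\ge1$ and a generator with unit cost $c\ge0$ and capacity $z_{max}$. If the accepted bids supply $q$, the generation cost is

$$G(q)=\begin{cases}c\max\{0,D-q\}&\text{if } q\ge D-z_{max},\\ +\infty&\text{otherwise.}\end{cases}$$

The *social cost* of $S$ is $T(S)=b(S)+G(e(S))$, and $S$ is *feasible* if $T(S)$ is finite. An *auction* maps the bids to a random feasible set $X$ and to payments with finite expectation. It has *ratio* $1+\epsilon$ if $E[T(X)]\le(1+\epsilon)\min_ST(S)$ for all bids in $[1,\gamma]$. We write $|I|$ for the binary length of the input, including $\gamma$ and $\epsilon$.

**Definition (Competitive market):** A market is *competitive* if $e([M]\setminus A_i)\ge D$ for every agent $i$.

**Definition (Truthful auction):** An auction is *truthful* if, whatever the others report, each agent maximizes its expected payment minus its expected cost by reporting its true costs.

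**Definition (MIDR auction):** An auction is *MIDR* if it samples from a distribution that minimizes $E[T(X)]$ over a range of distributions. The range may be random, but is chosen independently of the bids.

Randomized SETH asserts that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\delta)n})$. In Subset Sum, we are given integers $a_1,\dots,a_n\in[1,W]$ and ask whether some subset sums to $W$. We use a theorem of Abboud *et al.*, whose reduction applies equally to bounded-error algorithms.

**Fact 1 [15]:** Under randomized SETH, for every $\delta>0$ there is a $\delta'>0$ such that Subset Sum has no bounded-error algorithm with running time $O(W^{1-\delta}2^{\delta'n})$.

## IV. The Lower Bounds

We first show that a truthful auction must be far more accurate on certain bids than its guarantee promises. We then use this accuracy to solve Subset Sum. There is no generator in this section.

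### A. Truthfulness Forces Excess Accuracy

The first lemma holds for any family of feasible sets. Fix a rational vector $u\in[1,2]^M$ and a rational price level $\Gamma\in[2,\gamma/4]$. Define the profile

$$b^*_m=\begin{cases}\Gamma u_m& m\in A_1,\\ \gamma u_m/2& m\notin A_1,\end{cases}\tag{1}$$

and the quantity

$$Z=\begin{cases}\min\{\Gamma,\gamma/\Gamma\}/\epsilon& N\ge2,\\ \Gamma/\epsilon& N=1.\end{cases}\tag{2}$$

**Lemma 1:** Let $V$ be the minimum of $u(S)$ over feasible sets, and suppose it is attained by some $S\subseteq A_1$. Let $X$ be the output on $b^*$ of a truthful auction with ratio $1+\epsilon$. For every integer $R\ge1$,

$$E[u(X)]\le V\left(1+2^{1-R}+8R/Z\right).$$

*Proof:* Keep the other agents' bids as in (1). For a report $v$ of agent 1, let $x(v)$ be the vector of acceptance probabilities of its bids. Let $U(v)$ be its expected utility when $v$ is also its true cost. An agent with cost $v'$ could report $v$, so

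$$U(v')\ge U(v)-(v'-v)\cdot x(v).\tag{3}$$

Let $v^*$ be agent 1's part of $b^*$. For $r=0,\dots,R$, put $K_r=1+(\Gamma-1)2^{r-R}$. Let $v^r$ equal $u$ on $S$ and $K_ru$ on $A_1\setminus S$. All these bids lie in $[1,\gamma]$. Put

$$\ell_r=\sum_{m\in A_1\setminus S}u_mx_m(v^r).$$

When agent 1 reports $v^r$, the set $S$ costs $V$. Every feasible set $Y$ costs at least $V+(K_r-1)u(Y\cap(A_1\setminus S))$. The ratio therefore gives $(K_r-1)\ell_r\le\epsilon V$.

We apply (3) around the cycle $v^*,v^0,\dots,v^R,v^*$. Since $v^*-v^0\ge(\Gamma-K_0)u$ on $A_1$,

$$U(v^0)\ge U(v^*)+(\Gamma-K_0)E[u(X\cap A_1)].$$

For $r<R$, we have $K_{r+1}-K_r=K_r-1$, so

$$U(v^{r+1})\ge U(v^r)-(K_r-1)\ell_r\ge U(v^r)-\epsilon V.$$

The vector $v^*-v^R$ equals $(\Gamma-1)u$ on $S$ and vanishes elsewhere. As probabilities are at most one,

$$U(v^*)\ge U(v^R)-(\Gamma-1)V.$$

Add these inequalities and use $\Gamma-K_0=(\Gamma-1)(1-2^{-R})$. Since $\Gamma\ge2$, we obtain

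$$E[u(X\cap A_1)]\le V\,\frac{1+R\epsilon/(\Gamma-1)}{1-2^{-R}}\le V\left(1+2^{1-R}+\frac{4R\epsilon}{\Gamma}\right).\tag{4}$$

This proves the lemma for $N=1$.

For $N\ge2$, we also bound the purchases from other agents. Under $b^*$, the set $S$ costs $\Gamma V$, while $X$ costs at least $\Gamma V+(\gamma/2-\Gamma)u(X\setminus A_1)$. Since $\gamma/2-\Gamma\ge\gamma/4$, the ratio gives

$$E[u(X\setminus A_1)]\le4\epsilon\Gamma V/\gamma.\tag{5}$$

Adding (4) and (5), and using $4R+4\le8R$, completes the proof. □

The profile $b^*$ does not depend on $S$. A reduction can therefore submit it without knowing an optimal solution.

### B. A Market That Encodes Subset Sum

Given a Subset Sum instance, put $H=nW+1$ and $D=nH+W$. Agent 1 owns $n$ bids of sizes $H+a_1,\dots,H+a_n$ and $n$ bids of size $H$. Each of $n+1$ further agents owns one bid of size $H$.

Agent 1 can supply at least $(n+1)H>D$, and so can the other agents together. The market is thus competitive, with $M=3n+1$. Set $u=e/H\in[1,2]^M$ and $R=\lceil\log_2(8D)\rceil$.

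**Lemma 2:** Take a truthful auction with ratio $1+\epsilon$ for this market, or for the same bids held by a single owner. Suppose $Z\ge32RD$, and let $X$ be its output on $b^*$. On a yes-instance, $e(X)=D$ with probability at least $1/2$. On a no-instance, $e(X)\neq D$ always.

*Proof:* Both $W$ and all subset sums of the $a_j$ lie in $[0,H-1]$. Reducing $e(X)=D$ modulo $H$ therefore exhibits a subset with sum $W$. This proves the second claim.

On a yes-instance, pad a solution with agent 1's bids of size $H$ until it has $n$ bids. The resulting set $S\subseteq A_1$ has $e(S)=D$, so Lemma 1 applies with $V=D/H$. It gives

$$E[e(X)-D]\le D\,2^{1-R}+8RD/Z\le1/2.$$

Since $e(X)-D$ is a nonnegative integer, it is zero with probability at least $1/2$. □

Our bounds hold however the growth is divided between $\gamma$ and $1/\epsilon$. To state this, call $(\gamma_t,\epsilon_t)_{t\ge1}$ a *parameter sequence* if $\gamma_t\ge16$ and $\epsilon_t>0$ are rationals computable in time $\mathrm{poly}(t)$. For example, Theorem 1 covers any fixed $\epsilon$ with $\gamma_t=4^{t+1}$.

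**Theorem 1:** Assume randomized SETH. Fix $\delta\in(0,1)$ and a parameter sequence with $\sqrt{\gamma_t}/\epsilon_t=\Theta(2^t)$. No algorithm implements, for all $t$ and all competitive markets, a truthful auction with ratio $1+\epsilon_t$ on $[1,\gamma_t]$ in expected time

$$(\sqrt{\gamma_t}/\epsilon_t)^{1-\delta}\,\mathrm{poly}(|I|).$$

This holds even for markets with no generator, only one agent holding several bids, and $M\le C\log_2(\sqrt{\gamma_t}/\epsilon_t)$, where $C$ depends only on $\delta$.

*Proof:* Suppose such an algorithm exists. Let $\delta'$ be given by Fact 1 for $\delta/2$, and consider a Subset Sum instance. If $n\ge(2/\delta')\log_2W$, the standard dynamic program solves it in time $W\,\mathrm{poly}(n)=O(2^{\delta'n})$.

Otherwise, build the market above. Take $\Gamma=\lfloor\sqrt{\gamma_t}\rfloor$, which lies in $[2,\gamma_t/4]$. Then $Z=\lfloor\sqrt{\gamma_t}\rfloor/\epsilon_t=\Theta(2^t)$. Choose the least $t$ with $Z\ge32RD$. We have

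$$\sqrt{\gamma_t}/\epsilon_t=O(RD)=W\,\mathrm{polylog}\,W,\qquad |I|=\mathrm{polylog}\,W.$$

Since $W\le Z\le\sqrt{\gamma_t}/\epsilon_t$ and $M\le4n$, the bound on $M$ holds with $C=8/\delta'$.

Run the auction on $b^*$, stopping after four times its expected time bound. Accept if it returns $X$ with $e(X)=D$. By Lemma 2 and Markov's inequality, a yes-instance is accepted with probability at least $1/4$. A no-instance is never accepted. Constantly many repetitions give bounded error in time $O(W^{1-\delta/2})$.

The two cases together contradict Fact 1. □

**Theorem 2:** Assume randomized SETH. Fix $\delta\in(0,1)$ and a parameter sequence with $\gamma_t/\epsilon_t=\Theta(2^t)$. Ratio $1+\epsilon_t$ on $[1,\gamma_t]$ cannot be achieved for all $t$ in expected time $(\gamma_t/\epsilon_t)^{1-\delta}\mathrm{poly}(|I|)$ by either of the following:

(i) truthful auctions for markets with a single agent;

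(ii) MIDR auctions for competitive markets with one bid per agent.

*Proof:* For (i), give all $3n+1$ bids to agent 1 and take $\Gamma=\gamma_t/4$. Now $Z=\gamma_t/(4\epsilon_t)$, and the proof of Theorem 1 applies with $\gamma_t$ in place of $\sqrt{\gamma_t}$.

For (ii), give each bid its own owner. This market is competitive. Without a generator, an MIDR rule minimizes $E[b(X)]$ over a range independent of $b$. With zero payments, the same rule is truthful for a single agent who owns all bids. Hence the reduction for (i) applies. □

A weaker hypothesis already excludes any constant ratio in polynomial time.

**Corollary 1:** Unless $\mathrm{NP}=\mathrm{RP}$, for no constant $\delta>0$ is there a truthful auction for all competitive markets and all $\gamma$ with ratio $1+\gamma^{1/2-\delta}$ and expected time $\mathrm{poly}(|I|)$.

*Proof:* Fix an integer $j\ge\max\{2,1/\delta\}$. Take $\gamma=4^{jt}$, $\Gamma=2^{jt}$ and $\epsilon=2^{(j-2)t}\ge\gamma^{1/2-\delta}$. Then $Z=4^t$, which exceeds $32RD$ for some $t=O(\log D)$. Lemma 2, with the truncation used in Theorem 1, puts Subset Sum in RP. □

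These proofs require neither individual rationality nor computable payments.

## V. The Smoothed Algorithm

From now on the market is competitive, so $M\ge2$. We take $0<\epsilon\le1$ and allow the generator again. This section defines a random score and minimizes it exactly.

### A. A Perturbed Score

Put

$$\alpha=\frac{\epsilon}{10M^2},\qquad\sigma=\frac{4\alpha}{\gamma},\qquad\omega_m=\alpha\left(1+\frac{b_m^2}{\gamma}\right).$$

The two terms of $\omega_m$ are the two sources of noise described in Sec. I. Since $1\le b_m\le\gamma$,

$$\omega_m\le2\alpha b_m,\qquad\frac{b_m}{\omega_m}\le\frac{\min\{b_m,\gamma/b_m\}}{\alpha}\le\frac{\sqrt\gamma}{\alpha},\qquad\sigma\,b([M])\le4\alpha M\le\frac\epsilon5.\tag{6}$$

Draw $\beta_1,\dots,\beta_M$ independently and uniformly from $\{0,1/M,\dots,(M-1)/M\}$. Let $\mathcal C$ be the set of unordered pairs of bids with different owners. The *score* of $S$ is

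$$F(S)=T(S)-\sum_{m\in S}\beta_m\omega_m+\sigma\sum_{\substack{\{m,l\}\in\mathcal C\\ \{m,l\}\cap S\ne\emptyset}}b_mb_l.\tag{7}$$

The last sum is linear in the bids of any one agent. It will let us call on rivals with a probability proportional to the winners' bids while preserving truthfulness.

### B. Estimating the Best Completion

Number the bids so that $b_1\ge\dots\ge b_M$. Then $\omega_1\ge\dots\ge\omega_M$. For $d\in[M]$ and $P\subseteq[d]$, define

$$F_d(P)=\min_{Y\subseteq\{d+1,\dots,M\}}F(P\cup Y),\qquad g_d=\frac{\omega_d}{5M}.$$

Let $F^*=\min_SF(S)$, which is finite.

**Lemma 3:** With $O(M^{14}\sqrt\gamma/\epsilon)$ operations on numbers of polynomial length, we can compute an estimate $\hat F_d(P)$ within $g_d$ of $F_d(P)$. The estimate is infinite exactly when $F_d(P)$ is.

*Proof:* Expanding (7) gives

$$F(P\cup Y)=C_P+\sum_{m\in Y}\lambda_m-\sigma\sum_{\substack{\{m,l\}\in\mathcal C\\ m,l\in Y}}b_mb_l+G(e(P)+e(Y)).$$

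Here $C_P$ is the score of $P$ without its generation term, and

$$\lambda_m=b_m-\beta_m\omega_m+\sigma b_m\,b\big([M]\setminus(P\cup A_{o(m)})\big).$$

Let $Y_m=\{l\in Y:o(l)<o(m)\}$. Each $m\in Y$ then contributes $\lambda_m-\sigma b_m\,b(Y_m)$ to the two sums. We round these contributions in two steps.

First, replace $b(Y_m)$ by $\hat b(Y_m)$, where $\hat b_l$ is $b_l$ rounded down to a multiple of $\tau=b_d/(40M^3)$. All bids in $Y$ are at most $b_d$, so the total error is at most

$$\sigma\cdot Mb_d\cdot M\tau=\frac{\alpha b_d^2}{10M\gamma}\le\frac{g_d}2.$$

By (6), each contribution now lies in $[-b_d,2b_d]$. Second, round each contribution down to a multiple of $g_d/(2M)$. This adds error at most $g_d/2$.

We minimize the rounded objective by dynamic programming, scanning the bids $d+1,\dots,M$ in order of owner. A state records:

- the position in the scan;
- the $\hat b$-sum of the chosen bids of earlier owners;
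- the $\hat b$-sum of the chosen bids of the current owner;
- the sum of the rounded contributions.

The state determines the contribution of the next bid. Since $G$ is nonincreasing, it suffices to store the largest $e(Y)$ that reaches each state. At the end we add $C_P$ and the generation cost, and take the minimum.

Each $\hat b$-sum has $O(M^4)$ values. By (6), the last component has $O(M^2b_d/g_d)=O(M^5\sqrt\gamma/\epsilon)$ values. There are $O(M)$ positions and two transitions per state, which gives the bound. □

### C. Exact Minimization

**Algorithm 1** Minimizing the Score

1. Set $\mathcal Q_0=\{\emptyset\}$.
2. For $d=1,\dots,M$:
   - Compute $\hat F_d$ for the candidates $P$ and $P\cup\{d\}$, for all $P\in\mathcal Q_{d-1}$.
   - Let $\mathcal Q_d$ contain the candidates whose estimate is within $2g_d$ of the smallest.
3. Evaluate $F$ exactly on $\mathcal Q_M$ and return a minimizer.

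**Lemma 4:** For each $d$, the expected number of sets $P\subseteq[d]$ with $F_d(P)<F^*+\omega_d/M$ is less than $8$.

*Proof:* Fix $\beta_{d+1},\dots,\beta_M$ and write $\beta=(\beta_1,\dots,\beta_d)$. Then $F_d(P)=f(P)-\sum_{m\in P}\beta_m\omega_m$, where $f$ does not depend on $\beta$.

Given a pair $(\beta,P)$ satisfying the inequality, define $\beta'_m=\beta_m+1/M$ for $m\in P$ and $\beta'_m=\beta_m-1/M$ for $m\in[d]\setminus P$. For every $P'\ne P$, this change raises $F_d(P')-F_d(P)$ by

$$\sum_{m\in P\triangle P'}\omega_m/M\ge\omega_d/M.$$

Hence $P$ is the unique minimizer under $\beta'$. The vector $\beta'$ thus determines $P$, and then $\beta$.

There are at most $(M+2)^d$ vectors $\beta'$, and $M^d$ equally likely vectors $\beta$. The expected number is at most $(1+2/M)^d<8$. □

**Theorem 3:** For a competitive market, bids in $[1,\gamma]$ and $0<\epsilon\le1$, Algorithm 1 always returns a minimizer of $F$. It uses $O(M^{15}\sqrt\gamma/\epsilon)$ arithmetic operations in expectation.

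*Proof:* Let $S$ minimize $F$. We show by induction that $S\cap[d]\in\mathcal Q_d$. This set is a candidate in round $d$, with estimate at most $F^*+g_d$. Every estimate is at least $F^*-g_d$, so the set is retained. Correctness follows.

The smallest estimate in round $d$ is at most $F^*+g_d$. Every retained $P$ therefore satisfies

$$F_d(P)\le F^*+4g_d<F^*+\omega_d/M.$$

Lemma 4 gives $E[|\mathcal Q_d|]<8$. The algorithm thus computes $O(M)$ estimates in expectation, and Lemma 3 bounds the cost of each. □

## VI. A Matching Demand-Response Auction

We now derive acceptance probabilities from the score. Give agent $i$ the weight

$$w_i=1+\sigma\,b([M]\setminus A_i)\in[1,2],$$

which does not depend on its own bids. For a fixed feasible $S$ and $m\in A_i$, differentiating (7) gives

$$x_m:=\frac1{w_i}\frac{\partial F(S)}{\partial b_m}=\begin{cases}1-\dfrac{\sigma\beta_mb_m}{2w_i}& m\in S,\\[2ex] \dfrac{\sigma\,b(S\setminus A_i)}{w_i}& m\notin S.\end{cases}\tag{8}$$

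By (6), these numbers lie in $[0,1]$. Define

$$q_m=1-x_m\quad(m\in S),\qquad r_m=x_m-\sum_{l\in S\setminus A_{o(m)}}q_l\quad(m\notin S),$$

and consider the lottery

$$X=\begin{cases}(S\setminus\{m\})\cup([M]\setminus A_{o(m)})&\text{with probability }q_m,\text{ for each }m\in S,\\ S\cup\{m\}&\text{with probability }r_m,\text{ for each }m\notin S,\\ S&\text{otherwise.}\end{cases}\tag{9}$$

In an event of the first kind, the grid cancels one bid and buys everything offered by its owner's rivals.

**Lemma 5:** The lottery (9) is well defined, and $\Pr[m\in X]=x_m$ for every $m$. Every outcome satisfies $G(e(X))\le G(e(S))$ and is therefore feasible.

*Proof:* We have $0\le q_l\le\sigma b_l/2$ and $w_i\le2$, so $r_m\ge0$. By (6), each of the $M$ listed probabilities is at most $4\alpha M$. Their sum is at most $4\alpha M^2<1$.

A bid $m\in S$ is absent only when it is cancelled, which has probability $1-x_m$. A bid $m\notin S$ is present when another owner's bid is cancelled, or in its own event. These probabilities sum to $x_m$.

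After a cancellation, competitiveness gives $e(X)\ge D$, so the generation cost is zero. In all other events, $X\supseteq S$. □

Write $F^*(b)$ for the minimum score under bids $b$. Let $b^{(i)}$ be obtained from $b$ by raising all of agent $i$'s bids to $\gamma$.

**Algorithm 2** The Randomized Auction

1. Draw $\beta$ and run Algorithm 1 on $b$, obtaining $S$ and $F^*(b)$.
2. Draw $X$ from (9). Accept the bids in $X$ and generate any shortfall.
3. For each agent $i$, compute $F^*(b^{(i)})$ with the same $\beta$, and pay

$$p_i=b(X\cap A_i)+\frac{F^*(b^{(i)})-F^*(b)}{w_i}.\tag{10}$$

**Lemma 6:** Algorithm 2 is truthful. A truthful agent has nonnegative utility in every outcome.

*Proof:* Fix $\beta$ and the bids of all agents other than $i$. This fixes $w_i$ and $F^*(b^{(i)})$. Write $F(S;y)$ and $F^*(y)$ to show the dependence on agent $i$'s report $y$.

For each feasible $S$, the function $F(S;y)$ is concave in $y$. Indeed, $\mathcal C$ contains no pair of agent $i$'s own bids, so the only nonlinear terms are $-\beta_m\alpha y_m^2/\gamma$.

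Let $v$ be the true cost vector. Suppose the report $y$ leads to the minimizer $S$ and to acceptance probabilities $x$ on $A_i$. By Lemma 5 and (10), the expected utility is

$$\frac{F^*(b^{(i)})}{w_i}-\left[\frac{F(S;y)}{w_i}+(v-y)\cdot x\right].$$

By (8), $x$ is the gradient of $F(S;\cdot)/w_i$ at $y$. Concavity shows that the bracket is at least $F(S;v)/w_i\ge F^*(v)/w_i$. For $y=v$, it equals $F^*(v)/w_i$. Truthful reporting is therefore optimal for every $\beta$.

The derivatives in (8) are nonnegative throughout $[1,\gamma]^M$, for every feasible $S$. Hence $F^*(b^{(i)})\ge F^*(b)$, and (10) covers a truthful agent's cost. □

**Lemma 7:** Algorithm 2 has ratio $1+\epsilon$.

*Proof:* The last sum in (7), taken for a set $Y$, is at most $b(Y)\,b([M])$. By (6), every feasible $Y$ satisfies

$$(1-\epsilon/20)\,T(Y)\le F(Y)\le(1+\epsilon/5)\,T(Y).$$

For the minimizer $S$, Lemma 5 and (8) give

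$$E[T(X)\mid\beta]\le T(S)+\sum_{m\notin S}b_mx_m\le T(S)+\sigma\,b([M])\,b(S)\le(1+\epsilon/5)\,T(S).$$

The ratio is thus at most $(1+\epsilon/5)^2/(1-\epsilon/20)$, which is at most $1+\epsilon$ for $\epsilon\le1$. □

**Theorem 4:** For competitive markets with bids in a public range $[1,\gamma]$, and for $0<\epsilon\le1$, Algorithm 2 is truthful, is individually rational in every outcome, and has ratio $1+\epsilon$. Its expected running time, including payments, is $(\sqrt\gamma/\epsilon)\,\mathrm{poly}(|I|)$.

*Proof:* Lemmas 5–7 give everything except the running time. Algorithm 1 is run on $N+1$ profiles, none of which depends on $\beta$. By Theorem 3, this takes $O(M^{16}\sqrt\gamma/\epsilon)$ arithmetic operations in expectation. All probabilities are rationals of polynomial length, so they can be sampled exactly in expected polynomial time. □

## VII. Extensions and Discussions

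### A. Non-linear Generation Cost

Secs. V and VI use only that $G$ is nonincreasing, vanishes for $q\ge D$, and can be evaluated exactly in polynomial time. Theorem 4 therefore remains valid if the cost $cz$ of generating $z$ is replaced by any nondecreasing, polynomial-time computable, rational-valued $\Delta(z)$ with $\Delta(0)=0$.

### B. Other Price Levels

Let $h(b)=\max_m\min\{b_m,\gamma/b_m\}$. Using the sharper middle inequality of (6), Algorithm 2 runs in expected time $(h(b)/\epsilon)\,\mathrm{poly}(|I|)$. It is slowest on bids near the geometric middle of the range.

The reduction has the same shape. In the competitive market of Sec. IV-B, the quantity $Z$ is within a factor of two of $h(b^*)/\epsilon$ for every $\Gamma\in[2,\gamma/4]$. By Lemma 2, at each such price level every truthful auction with ratio $1+\epsilon$ decides Subset Sum instances with $n^2W\log(2nW)$ up to a constant times $h(b^*)/\epsilon$.

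### C. Two Time Periods

Suppose each bid has a size in each of two periods, both of which have a target, and there is no generator. Call the market competitive if both targets can be met without any one agent. Here the square root appears in the ratio itself. We reduce from $k$-Subset Sum, which asks whether exactly $k$ of the positive integers $a_1,\dots,a_n$ sum to $W$. It is W[1]-hard with parameter $k$ [16].

**Theorem 5:** Suppose that competitive two-period markets with bids in $[1,\gamma]$ admit a truthful auction with ratio $1+\epsilon(\gamma)$ and expected time $f(\gamma)\,\mathrm{poly}(|I|)$. If $f$ and $\epsilon$ are computable and $0<\epsilon(\gamma)=o(\sqrt\gamma)$, then $k$-Subset Sum has a randomized fixed-parameter algorithm.

*Proof:* Put $H=2(W+\sum_ja_j)$. Agent 1 owns bids with sizes $(H+a_j,H-a_j)$. Each of $2k+3$ other agents owns one bid with sizes $(H/2,H/2)$. The targets are $(kH+W,kH-W)$. Any $2k+2$ of the other agents meet both targets, so the market is competitive.

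Adding the two constraints shows that every feasible set has at least $k$ bids. A set of exactly $k$ bids is feasible if and only if it belongs to agent 1 and its numbers $a_j$ sum to $W$.

Take $u=\vec{\mathbf 1}$ and $R=\lceil\log_2(8k)\rceil$. Find an integer $\gamma\ge16$, depending only on $k$, with $\lfloor\sqrt\gamma\rfloor/\epsilon(\gamma)\ge32Rk$. On a yes-instance, Lemma 1 with $\Gamma=\lfloor\sqrt\gamma\rfloor$ gives $E[|X|]\le k+1/2$. Thus $|X|=k$ with probability at least $1/2$, while this never happens on a no-instance. Truncate and repeat as in Theorem 1. □

## VIII. Conclusions

For competitive markets with aggregators and a public price range $[1,\gamma]$, truthful demand response with ratio $1+\epsilon\le2$ is possible in expected time $\sqrt\gamma/\epsilon$, up to factors polynomial in the input length. Under randomized SETH this cannot be improved by any fixed power, and MIDR auctions cannot improve on the $\gamma/\epsilon$ of [1] by any fixed power.

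The matching auction has two limitations compared with [1]. Its dependence on $M$ is much larger, so it settles the exponents of $\gamma$ and $\epsilon$ without being a practical replacement. It also needs a public floor and cap, whereas [1] needs only a bound on their ratio. Theorem 1 applies in both settings, and we leave open whether it can be matched when only the ratio is known.
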